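\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Mb}{\overline{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Over-parametrized neural networks as incompressible flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that polynomial width can suffice to train both layers of a neural network to zero loss in the mean-field regime, where the hidden weights travel far from their initialization. No noise is injected and the labels are arbitrary. First, we characterize the activation functions for which training transports the neurons as an incompressible fluid. For these, Liouville's formula bounds the probability of reaching an ill-conditioned feature matrix, with no comparison to an infinite width limit. Second, for ultraspherical activation functions of fixed degree, we show that conic gradient descent converges linearly to zero loss. For $n$ bounded labels the required width is of order $n^2/\lambda^2$ up to a logarithm, where $\lambda$ is the smallest eigenvalue of the random features kernel matrix. For the conic flow with the cosine activation function and a large initial variance, width of order $n^2\log n$ suffices for almost every data set in any dimension $d\ge2$. Lastly, for ordinary gradient flow with the error function or a sinusoid, we show that the feature matrix stays well-conditioned for as long as the norms of the two layers stay bounded.
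\end{abstract}

\section{Introduction}\label{sec:intro}

When only the last layer of a two-layer neural network is trained, fitting $n$ labels is an under-determined linear system. Benson, Damle, and Townsend~\cite{BDT} showed that gradient descent solves this system once the width is of order $n\log n/\lmin(H)$, where $H$ is the infinite width Gram matrix of the features. They also argued that the activation function should be designed with the conditioning of the system in mind. When they trained the hidden layer too, they observed that the condition number grew. Since a rank-deficient feature matrix can halt training, this raises a question. Can the activation function be designed so that training the hidden layer does not destroy the solvability of the system?

In the ``lazy'' regime~\cite{COB} the issue is avoided by making the network so wide that the hidden weights barely move, and polynomial widths are known to suffice~\cite{Du,Nguyen,OS}. In the mean-field regime~\cite{CB,MMN} the weights move by an amount that does not shrink with the width, and much less is known. At infinite width, the limit of training is a global minimizer under suitable hypotheses, provided that the limit exists~\cite{CB,PPP}, and local rates are available~\cite{CCCF}. The standard passage to finite width uses Gr\"onwall's inequality and needs a width exponential in the training time. This cost can be avoided by assuming a convergence rate for the infinite width loss~\cite{GB}. Quantitative global results cover linearly independent data~\cite{CVB}, linear networks~\cite{ZP}, particular target functions~\cite{LMZ,MHDGM}, and dynamics with added noise~\cite{NWS,TGHSS}. For the conic gradient descent studied below, Chizat~\cite{Chizat} proved global convergence on regularized problems. His result uses a number of neurons exponential in the dimension and a hidden layer rate that is small in terms of the problem instance.

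In this paper, we show that a suitable activation function gives global convergence in the mean-field regime at polynomial width. Our main result, Theorem~\ref{thm:main}, concerns the model of~\cite{BDT}, with data and weights on the sphere, and an ultraspherical polynomial as the activation function. It assumes nothing about the data beyond $\lmin(H)>0$, and nothing about the labels or the trajectory. Theorem~\ref{thm:discrete} gives the same result in discrete time with polynomially many steps, and Theorem~\ref{thm:cos} treats the cosine. To our knowledge, these are the first polynomial width guarantees for noiseless mean-field training of a nonlinear two-layer network that allow arbitrary labels, more data points than dimensions, and comparable rates in the two layers. They apply in situations where nearly all of the hidden weights gather near four points (see Proposition~\ref{prop:notlazy}).

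The proofs rest on a conservation law. For the activation functions characterized in Section~\ref{sec:activation}, every vector field that training can apply to a neuron preserves one fixed measure. Volume in the parameter space of the whole network is then lost only through the $n$ residuals, at a rate that does not grow with the width $m$. The ill-conditioned networks have volume exponentially small in $m$, so training ends long before it is likely to reach them. Three ingredients have precedents. Laplace eigenfunctions were used by Panigrahy et al.~\cite{PRSZ} to study stationary points of a population loss. Liouville's formula was applied to gradient descent by Clerico et al.~\cite{CFDGD} to obtain generalization bounds. Our volume estimate is a form of the small-ball method~\cite{KM}.

In Section~\ref{sec:training} we also apply the argument to ordinary gradient flow with the error function or a sinusoid. There the result is conditional: at almost polynomial width, the loss decays exponentially for as long as the mean squared weights have grown by less than a prescribed constant.

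Our unconditional results need the conic algorithm, special activation functions, and a cap on the hidden layer rate. They do not cover ReLU, and we have not optimized the constants. We study only the training loss and make no claims about generalization.

\section{A two-layer neural network in the mean-field regime}\label{sec:model}

Let $x_1,\ldots,x_n\in\bbS^{d-1}$, with $d\ge2$, be the columns of $X$, and let $y\in\R^n$ be the labels. For a smooth activation function $\gamma$, the network and its residual are
\[
G(x)=\frac1m\sum_{j=1}^m\alpha_j\gamma(x^Tw_j),\qquad r=\frac1m\gamma(X^TW)\alpha-y .
\]
We call $z_j=(\alpha_j,w_j)$ a neuron and write $\theta=(z_1,\ldots,z_m)$. We also set
\[
\phi(w)=\gamma(X^Tw)\in\R^n,\qquad g_v(w)=v^T\phi(w),\qquad Y=\|y\|_2+\sqrt n .
\]
Three Gram matrices appear throughout:
\[
H=\bbE_w\big[\phi(w)\phi(w)^T\big],\quad
\hH=\frac1m\sum_{j=1}^m\phi(w_j)\phi(w_j)^T,\quad
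\hH_\alpha=\frac1m\sum_{j=1}^m|\alpha_j|\,\phi(w_j)\phi(w_j)^T .
\]
The expectation is over the initial distribution of a hidden weight. The \emph{mass} of the network is $M=m^{-1}\sum_j|\alpha_j|$. The letter $C$ denotes an absolute constant that may change from line to line.

\subsection{Training both layers}

The \emph{ordinary flow} is the gradient flow of $\frac m2\|r\|_2^2$ with $w_j\in\R^d$:
\begin{equation}\label{eq:plain}
\dot\alpha_j=-g_r(w_j),\qquad \dot w_j=-\alpha_j\nabla g_r(w_j).
\end{equation}
The \emph{conic flow}~\cite{Chizat}, also called the Wasserstein--Fisher--Rao flow, is the gradient flow of the same function when each neuron carries the metric $d\alpha^2/|\alpha|+|\alpha|\,\|dw\|_2^2/\beta$:
\begin{equation}\label{eq:conic}
\dot\alpha_j=-|\alpha_j|\,g_r(w_j),\qquad \dot w_j=-\beta\sigma_j\nabla g_r(w_j),\qquad \sigma_j=\operatorname{sign}(\alpha_j).
\end{equation}
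It updates the last layer multiplicatively. Except in Section~\ref{sec:cos}, we run it with $w_j\in\bbS^{d-1}$, and then $\nabla$, $\Delta$, and $dw$ are the gradient, the Laplacian, and the uniform probability measure on the sphere.\footnote{A standard Gaussian weight has length about $\sqrt d$. Rescaling to that radius shows that $\beta=1/d$ corresponds to equal rates in the two layers when $|\alpha_j|=1$.}

In both cases the residual obeys $\dot r=-Kr$ for a symmetric matrix $K=K(\theta)$, given by
\begin{equation}\label{eq:K}
v^TKv=
\begin{cases}
\frac1m\sum_j\big(g_v(w_j)^2+\alpha_j^2\|\nabla g_v(w_j)\|_2^2\big)&\text{for \eqref{eq:plain}},\\[3pt]
\frac1m\sum_j|\alpha_j|\big(g_v(w_j)^2+\beta\|\nabla g_v(w_j)\|_2^2\big)&\text{for \eqref{eq:conic}}.
\end{cases}
\end{equation}
Thus $K\succeq\hH$ for the ordinary flow, $K\succeq\hH_\alpha$ for the conic flow, and $\|r\|_2$ never increases. Both flows exist for all $t\ge0$. For \eqref{eq:plain} this follows from $\int\|\dot\theta\|_2^2\,dt\le\frac m2\|r(0)\|_2^2$. For \eqref{eq:conic}, both $\log|\alpha_j|$ and $w_j$ move at bounded speed, which also shows that the signs $\sigma_j$ are constant.

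In the conic flow, multiplying the initial last layer by $\varepsilon$ is equivalent to dividing the labels by $\varepsilon$ and changing the unit of time. A small initialization is therefore a special case of large labels. The next statement, an instance of early alignment~\cite{BF,MBG}, shows that no width keeps the features near their initial values in this case.

\begin{proposition}\label{prop:notlazy}
Let $\gamma(t)=(dt^2-1)/(d-1)$, $n\ge3$, and $\beta>0$. Suppose that the largest and smallest eigenvalues of $\sum_i\bar y_ix_ix_i^T$ are simple, with unit eigenvectors $u_1$ and $u_2$. Run \eqref{eq:conic} with labels $y=\rho\bar y$, uniformly distributed $w_j(0)$, and $0<|\alpha_j(0)|\le1$. For every $\varepsilon>0$ there are $T$ and $\rho_0$, independent of $m$, such that for $\rho\ge\rho_0$ and all $j$,
\[
\bbE\,\operatorname{dist}\big(w_j(T/\rho),\{\pm u_1,\pm u_2\}\big)\le\varepsilon
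\qquad\text{and}\qquad
\bbE\,\lmin\big(\hH(T/\rho)\big)\le\varepsilon .
\]
\end{proposition}

\begin{proof}
Fix $T$ and let $\rho\ge1$. Since $|g_r|\le\sqrt n\,(\rho\|\bar y\|_2+\sqrt n)$, the $|\alpha_j|$ are bounded on $[0,T/\rho]$ independently of $\rho$ and $m$. Hence $r/\rho=-\bar y+O(1/\rho)$ on this interval. By Gr\"onwall's inequality, $w_j(T/\rho)$ is within $O(1/\rho)$ of the solution at time $T$ of $\dot w=\beta\sigma_j\nabla g_{\bar y}(w)$ started from $w_j(0)$. This is the gradient flow of a Rayleigh quotient, which tends to $\pm u_1$ or $\pm u_2$ from almost every starting point. Taking $T$ and then $\rho$ large proves the first claim. For the second, choose a unit vector $v$ orthogonal to $\phi(u_1)$ and $\phi(u_2)$. Then $g_v$ is Lipschitz and vanishes at $\pm u_1,\pm u_2$, while $\lmin(\hH)\le m^{-1}\sum_jg_v(w_j)^2$.
\end{proof}

\subsection{Volume at finite width}

Both flows can be written as $\dot z_j=-\sum_ir_iV_{x_i}(z_j)$, where $V_x$ is the gradient of $(\alpha,w)\mapsto\alpha\gamma(x^Tw)$ in the relevant metric.

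\begin{definition}\label{def:incompressible}
An activation function is \emph{incompressible} for a flow if there is a smooth positive density $\varrho$ on the space of one neuron such that $\dv(\varrho V_x)=0$ for every $x\in\bbS^{d-1}$. We call $d\pi=\varrho\,d\alpha\,dw$ an invariant measure. It may have infinite total mass, and for the conic flow we exclude $\alpha=0$.
\end{definition}

\begin{lemma}\label{lem:liouville}
Let $\gamma$ be incompressible, and let $\theta(0)$ have density $p$ with respect to the product measure $\pi^m$. For every $t\ge0$, Borel set $S$, and measurable $f\ge0$,
\[
\Pr\Big\{\theta(t)\in S\ \text{ and }\ p(\theta(0))\exp\Big(\int_0^t\tr K\Big)\le f(\theta(t))\Big\}\le\int_Sf\,d\pi^m .
\]
\end{lemma}

\begin{proof}
Write $\dv_\pi V=\varrho^{-1}\dv(\varrho V)$. The divergence of the full vector field with respect to $\pi^m$ is
\[
-\sum_{i,j}\Big(r_i\,\dv_\pi V_{x_i}(z_j)+\frac{\partial r_i}{\partial z_j}V_{x_i}(z_j)\Big).
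\]
The first term vanishes, and the second sums over $j$ to $K_{ii}$. The divergence is therefore $-\tr K$. By Liouville's formula, the injective map $\theta(0)\mapsto\theta(t)$ has Jacobian $J=\exp(-\int_0^t\tr K)$ with respect to $\pi^m$. On the stated event $p(\theta(0))\le Jf(\theta(t))$. Integrating over the event and changing variables gives the result.
\end{proof}

By \eqref{eq:K}, $\tr K$ is an average over the neurons, so it does not grow with $m$. For a general activation function the first term in the proof is a sum of $m$ terms of order one, and the argument breaks down.

\section{Incompressible activation functions and their properties}\label{sec:activation}

We first determine which activation functions satisfy Definition~\ref{def:incompressible}. We then show that the invariant measure of the conic flow assigns very little volume to ill-conditioned networks.

\subsection{A characterization}

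Let $P_k$ be the ultraspherical polynomial of degree $k$ for $\bbS^{d-1}$, normalized by $P_k(1)=1$, and let $\mu_k=k(k+d-2)$. The zonal eigenfunctions of the spherical Laplacian are the multiples of $w\mapsto P_k(x^Tw)$, with eigenvalue $-\mu_k$~\cite{AH}.

\begin{theorem}\label{thm:char}
Let $\gamma$ be smooth.
\begin{enumerate}
\item It is incompressible for the conic flow on the sphere if and only if it is a multiple of some $P_k$ on $[-1,1]$. An invariant measure is
\begin{equation}\label{eq:pi}
d\pi=\tfrac12|\alpha|^{s-1}\,d\alpha\,dw,\qquad s=\beta\mu_k .
\end{equation}
\item It is incompressible for the ordinary flow if and only if
\begin{equation}\label{eq:ode}
\gamma''(t)+bt\gamma'(t)+c\gamma(t)=0
\end{equation}
on $\R$ for some constants $b,c$. An invariant measure is $d\pi=e^{(b\|w\|_2^2+c\alpha^2)/2}\,d\alpha\,dw$.
\end{enumerate}
\end{theorem}

\begin{proof}
If a density is invariant, so are its images under orthogonal transformations of $w$, and so is their average. It therefore suffices to consider densities with this symmetry. Let $h(w)=\gamma(x^Tw)$.

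For the conic flow, $V_x=(|\alpha|h,\beta\operatorname{sign}(\alpha)\nabla h)$ and $\varrho=\varrho(\alpha)$, so
\[
\dv(\varrho V_x)=(|\alpha|\varrho)'\,h+\beta\operatorname{sign}(\alpha)\,\varrho\,\Delta h .
\]
If this vanishes, then $\Delta h$ is a multiple of $h$. Conversely, it vanishes when $\Delta h=-\mu_kh$ and $\varrho=\frac12|\alpha|^{s-1}$.

For the ordinary flow, $V_x=(h,\alpha\nabla h)$ and $\varrho=\varrho(\alpha,R)$ with $R=\|w\|_2$. With $t=x^Tw$, the normalization $\|x\|_2=1$ gives
\[
\dv(\varrho V_x)=\alpha\varrho\,\gamma''(t)+\frac{\alpha\,\partial_R\varrho}{R}\,t\gamma'(t)+\partial_\alpha\varrho\;\gamma(t).
\]
For the stated density this is $\alpha\varrho$ times the left side of \eqref{eq:ode}. Conversely, suppose that it vanishes. Fixing $\alpha=1$ and $w$, and varying $x$, we obtain \eqref{eq:ode} on $[-R,R]$ for some pair $(b,c)$. The valid pairs form a non-empty affine space that decreases with $R$, so it is eventually constant.
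\end{proof}

Equation~\eqref{eq:ode} holds for $\operatorname{erf}(t/\sqrt2)$ with $(b,c)=(1,0)$, and for $\sin(t+t_0)$ with $(b,c)=(0,1)$. Its solutions are entire functions, which rules out tanh and swish.

\begin{remark}\label{rem:heavy}
The measure \eqref{eq:pi} has a simple interpretation. For a prescribed residual, the divergence of $\dot w$ in \eqref{eq:conic} equals $-s\frac{d}{dt}\log|\alpha|$. The local density of a cloud of hidden weights is thus multiplied by $|\alpha(t)/\alpha(0)|^s$, so neurons can crowd together only by becoming heavier. Crowding hurts $\hH_\alpha$ and weight helps it. When $s$ is small enough, the second effect compensates for the first.
\end{remark}

\subsection{Ultraspherical activation functions}\label{sec:ultra}

Let $\gamma=P_k$ with $k\ge1$, and let $w$ be uniform on the sphere. We have $|P_k|\le1$ on $[-1,1]$. Bernstein's inequality along great circles then bounds the gradient of each $\phi_i$ by $k$ and its Hessian by $k^2$. Since $k^2\le\mu_k$,
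\begin{equation}\label{eq:bounds}
|\phi_i|\le1\qquad\text{and}\qquad\beta\|\nabla\phi_i\|_2^2\le s .
\end{equation}

The addition theorem gives $H_{ij}=P_k(x_i^Tx_j)/N_k$, where $N_k\in[d,d^k]$ is the dimension of the space of spherical harmonics of degree $k$. For $d\ge3$, Laplace's formula states that $P_k(t)=\bbE(t+\mathrm{i}\sqrt{1-t^2}\,u_1)^k$ with $u$ uniform on $\bbS^{d-2}$~\cite{AH}. It has two consequences.
\begin{itemize}
\item If $|t|<1$, then $P_k(t)\to0$ as $k\to\infty$. So $H\succ0$ for all large $k$ whenever no two data points are equal or antipodal. Appending a constant coordinate and renormalizing, which amounts to adding a bias, puts any set of distinct points in this form.
\item We have $|P_k(t)|\le(|t|+\sqrt{k/(d-1)})^k$. Suppose that $n\le d^{a}$ and $|x_i^Tx_j|\le d^{-\varepsilon}$ for $i\ne j$, where $0<\varepsilon\le1/2$. For any fixed $k>a/\varepsilon$ and large $d$, Gershgorin's theorem gives $\lmin(H)\ge1/(2d^k)$.
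\end{itemize}

The eigenvalue $\lmin(H)$ controls the second moment of $g_v$. We need to control a negative moment.

\begin{lemma}\label{lem:negative}
There is an absolute constant $C_1\ge1$ such that, for $\gamma=P_k$, $0<s\le1/(4k)$, and every unit vector $v$,
\[
\bbE_w|g_v(w)|^{-2s}\le\left(\frac{(C_1k)^{2k}}{\lmin(H)}\right)^{s}.
\]
\end{lemma}

\begin{proof}
We may assume $\lmin(H)>0$. The spherical harmonic $g_v$ is the restriction of a homogeneous polynomial $Q$ of degree $k$. Let $\xi$ be a standard Gaussian vector and set $U=\big(Q(\xi)^2/\bbE Q(\xi)^2\big)^{1/(2k)}$. The Carbery--Wright inequality~\cite[Thm.~8]{CW} states that $\Pr\{U\le u\}\le Cku$ for all $u>0$. Hence $\bbE U^{-1/2}\le2\sqrt{Ck}$. The length and direction of $\xi$ are independent, so
\[
\bbE U^{-1/2}=\Big[\bbE\|\xi\|_2^{-1/2}\,\big(\bbE\|\xi\|_2^{2k}\big)^{1/(4k)}\Big]\,(v^THv)^{1/(4k)}\;\bbE_w|g_v|^{-1/(2k)} .
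\]
The bracket is at least $1$ by Jensen's inequality. Since $4ks\le1$, Jensen's inequality also gives $\bbE_w|g_v|^{-2s}\le(\bbE_w|g_v|^{-1/(2k)})^{4ks}\le(4Ck)^{2ks}(v^THv)^{-s}$.
\end{proof}

\subsection{The volume of ill-conditioned networks}

We state the volume bound for a general distribution of weights, so that it also applies in Section~\ref{sec:cos}.

\begin{lemma}\label{lem:volume}
Let $|\phi_i|\le1$, $0<s\le1$, and $0<\lambda\le1\le\Mb$. Let $\nu$ be a probability measure on the weights and put $d\pi=\frac12|\alpha|^{s-1}d\alpha\,d\nu$. Suppose that every unit vector $v$ satisfies
\begin{equation}\label{eq:smallball}
\int\big(g_v^2+\lambda/\Mb\big)^{-s}d\nu\le e^{-5}s\,(9\lambda)^{-s}.
\end{equation}
Then the set $S=\{\theta:M\le\Mb,\ \lmin(\hH_\alpha)\le2\lambda\}$ has $\pi^m(S)\le(9n\Mb/\lambda)^{n/2}e^{-4m}$.
\end{lemma}

\begin{proof}
Choose a net of radius $(\lambda/(n\Mb))^{1/2}$ in the unit sphere of $\R^n$ with at most $(9n\Mb/\lambda)^{n/2}$ points. On $S$ we have $\|\hH_\alpha\|_2\le n\Mb$, so some $v$ in the net satisfies $v^T\hH_\alpha v\le(\sqrt2+1)^2\lambda$. With $h_v=g_v^2+\lambda/\Mb$, it follows that $\sum_j|\alpha_j|h_v(w_j)\le9\lambda m$. For fixed $v$, Markov's inequality bounds the $\pi^m$-measure of this last set by
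\[
e^m\left(\int e^{-|\alpha|h_v(w)/(9\lambda)}\,d\pi\right)^m
=\left(e\,\Gamma(s)\,(9\lambda)^s\int h_v^{-s}\,d\nu\right)^m\le e^{-4m},
\]
where we used $s\Gamma(s)\le1$. Summing over the net completes the proof.
\end{proof}

\section{Training loss}\label{sec:training}

Lemma~\ref{lem:liouville} applies at one time, and the volume it loses grows with that time. We need a statement for all times. While the loss decays exponentially the Gram matrix slows down exponentially, so a few early checkpoints are enough.

\begin{lemma}\label{lem:check}
Let $B,\lambda>0$ and $N=\lceil B/\lambda^2\rceil$. Define $t_0,\ldots,t_{N-1}\in[0,\lambda^{-1}\log N]$ by $e^{-\lambda t_l}=1-l/N$. Suppose that a path of symmetric matrices satisfies $\|\dot A(t)\|_2\le Be^{-\lambda t}$ on $[0,\tau]$ and $\lmin(A(\tau))\le\lambda$. Then $\lmin(A(t_l))\le2\lambda$ for some $t_l\le\tau$.
\end{lemma}

\begin{proof}
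Set $t_N=\infty$ and choose $l$ with $t_l\le\tau<t_{l+1}$. Then $\|A(\tau)-A(t_l)\|_2\le B/(\lambda N)\le\lambda$.
\end{proof}

\subsection{Zero training error in the mean-field regime}

We can now prove our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0\in(0,1]$ and $C$ with the following property. Consider
\begin{itemize}
\item data $x_1,\ldots,x_n\in\bbS^{d-1}$ and any labels $y\in\R^n$, with $Y=\|y\|_2+\sqrt n$;
\item the activation function $\gamma=P_k$, where $k\ge1$ and $\lmin(H)>0$; and
\item a hidden layer rate $\beta=s/(k(k+d-2))$, where $0<s\le1/(4k)$.
\end{itemize}
Let $\lambda_*=(c_0s)^{2/s}\lmin(H)$ and
\begin{equation}\label{eq:width}
m\ge\frac{CnY^2}{\lambda_*^2}\log\frac{Y}{\lambda_*}.
\end{equation}
Draw each $w_j(0)$ uniformly from $\bbS^{d-1}$ and each $\alpha_j(0)$ uniformly from $[-1,1]$, all independently. Then, with probability at least $1-e^{-m}$, the conic flow \eqref{eq:conic} satisfies
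\[
\lmin(\hH_\alpha(t))\ge\lambda_*\qquad\text{and}\qquad\|r(t)\|_2\le e^{-\lambda_*t}\|r(0)\|_2\qquad\text{for all }t\ge0,
\]
and its parameters converge to a network with zero training loss.
\end{theorem}

\begin{proof}
Put $\Mb=2Y^2/\lambda_*$ and note that $\lambda_*\le4^{-8}$ and $Y\ge1$. Since $k\le1/(4s)$, a sufficiently small absolute constant $c_0$ ensures that
\[
9\lambda_*\le(s/e^5)^{1/s}(C_1k)^{-2k}\lmin(H).
\]
By Lemma~\ref{lem:negative}, condition \eqref{eq:smallball} then holds with $\lambda=\lambda_*$. Let $S$ be the corresponding set in Lemma~\ref{lem:volume}. By \eqref{eq:width}, we have $\pi^m(S)\le e^{-3m}$.

Let $\tau\in[0,\infty]$ be the first time at which $\lmin(\hH_\alpha)\le\lambda_*$. We collect some deterministic bounds for $t\le\tau$. Initially $M\le1$ and $\|r\|_2\le Y$. Since $K\succeq\hH_\alpha$,
\[
\|r(t)\|_2\le e^{-\lambda_*t}\|r(0)\|_2\le Ye^{-\lambda_*t}.
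\]
The mass obeys
\[
\dot M=-\frac1m\sum_j\alpha_jg_r(w_j)=-r^T(r+y)\le Y\|r\|_2 ,
\]
so $M\le1+Y^2/\lambda_*\le\Mb$. By \eqref{eq:K} and \eqref{eq:bounds}, $\tr K\le(1+s)nM\le2n\Mb$. The bounds \eqref{eq:bounds} also give $|\dot\alpha_j|\le|\alpha_j|\sqrt n\|r\|_2$ and $\|\frac d{dt}\phi(w_j)\|_2\le sn\|r\|_2$. Therefore
\[
\Big\|\frac{d}{dt}\hH_\alpha\Big\|_2\le(1+2s)n^{3/2}M\|r\|_2\le Be^{-\lambda_*t},\qquad B=2n^{3/2}\Mb Y .
\]

Take $N$ and $t_l$ from Lemma~\ref{lem:check} with this $B$ and $\lambda=\lambda_*$. These are deterministic, and $N\le5Y^6/\lambda_*^3$. By \eqref{eq:width},
\[
2n\Mb\lambda_*^{-1}\log N\le m\qquad\text{and}\qquad N\le e^m .
\]
If $\tau<\infty$, then Lemma~\ref{lem:check} provides an index $l$ for which
\begin{equation}\label{eq:badevent}
\theta(t_l)\in S\qquad\text{and}\qquad\int_0^{t_l}\tr K\le m .
\end{equation}
The initial density with respect to $\pi^m$ is $\prod_j|\alpha_j|^{1-s}\le1$ on its support. Theorem~\ref{thm:char} allows us to apply Lemma~\ref{lem:liouville} with $f=e^m$, so for each $l$ the event \eqref{eq:badevent} has probability at most $e^m\pi^m(S)\le e^{-2m}$. Hence $\Pr\{\tau<\infty\}\le Ne^{-2m}\le e^{-m}$.

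When $\tau=\infty$, both inequalities in the statement hold for all $t$. The speeds of $\log|\alpha_j|$ and $w_j$ are bounded by a multiple of $\|r\|_2$, which is integrable, so the parameters converge.
\end{proof}

Fix $k$ and take $s=1/(4k)$. Then $\beta$ is of order $1/d$, so the two layers train at comparable rates, and $\lambda_*$ is a constant multiple of $\lmin(H)$. For labels in $[-1,1]$, the bound \eqref{eq:width} is of order
\[
\frac{n^2}{\lmin(H)^2}\log\frac{n}{\lmin(H)} .
\]
Up to the logarithm, this is the square of the width used in~\cite{BDT} to train the last layer alone, and it is the order obtained in~\cite{Nguyen} for lazy training of both layers with ReLU. For the incoherent data sets of Section~\ref{sec:ultra}, it is polynomial in $d$. For $s=1/(4k)$ the hidden constant is $(2k)^{O(k)}$, so the bound is most useful at moderate degrees.

\begin{remark}
The activation function in Proposition~\ref{prop:notlazy} is $P_2$, and that result is uniform in $m$. When $H\succ0$ and $s\le1/8$, the two results therefore describe the same trajectories. The unweighted matrix $\hH$ can come arbitrarily close to singular, in line with the loss of conditioning observed in~\cite{BDT}. The weighted matrix $\hH_\alpha$, which drives training, stays bounded below, as Remark~\ref{rem:heavy} suggests.
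\end{remark}

\subsection{Fourier features}\label{sec:cos}

On normalized data, the cosine gives eigenfunctions of the Euclidean Laplacian. This leads to a version of Theorem~\ref{thm:main} for trainable Fourier features~\cite{RR}, in which the width depends on neither the dimension nor an eigenvalue. We call the data \emph{rationally independent} if $\sum_iq_ix_i\ne0$ for every non-zero $q\in\mathbb Z^n$. Almost every data set on $\bbS^{d-1}$ has this property, for every $n$.

\begin{theorem}\label{thm:cos}
Let the data be rationally independent, and run \eqref{eq:conic} with $\gamma=\cos$, $w_j\in\R^d$, and $0<\beta\le1/8$. Let $\lambda_*=(c_0\beta)^{2/\beta}$ and let $m$ satisfy \eqref{eq:width}, for suitable absolute constants $c_0$ and $C$. Independently draw $w_j(0)\sim\mathcal N(0,\omega^2I)$ and $\alpha_j(0)$ uniformly from $[-1,1]$. For all sufficiently large $\omega$, the conclusions of Theorem~\ref{thm:main} hold with probability at least $1-3e^{-m}$.
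\end{theorem}

\begin{proof}
Here $\Delta\phi_i=-\phi_i$. The calculation in Theorem~\ref{thm:char} shows that \eqref{eq:pi} is invariant with $s=\beta$ and Lebesgue measure $dw$, and \eqref{eq:bounds} holds. The deterministic part of the proof of Theorem~\ref{thm:main} is therefore unchanged.

We verify \eqref{eq:smallball} for $\nu=\mathcal N(0,\omega^2I)$. Let $\vartheta$ be uniform on the torus $(\R/2\pi\mathbb Z)^n$, let $v$ be a unit vector, and put $Z=\sum_iv_i\cos\vartheta_i$. The Bessel function $J_0$ satisfies $|J_0(u)|\le(1+c_1u^2)^{-1/4}$ for some absolute $c_1>0$. Hence
\[
|\bbE e^{\mathrm iuZ}|=\prod_i|J_0(uv_i)|\le(1+c_1u^2)^{-1/4}.
\]
Esseen's inequality, $\Pr\{|Z|\le\varepsilon\}\le C\varepsilon\int_{-1/\varepsilon}^{1/\varepsilon}|\bbE e^{\mathrm iuZ}|\,du$, gives $\Pr\{|Z|\le\varepsilon\}\le C\sqrt\varepsilon$. Thus $\bbE|Z|^{-1/4}\le C$, and $\bbE|Z|^{-2s}\le C^s$ by Jensen's inequality.

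For non-zero $q\in\mathbb Z^n$ we have $\bbE e^{\mathrm iq^TX^Tw}=e^{-\omega^2\|Xq\|_2^2/2}\to0$ as $\omega\to\infty$. So $X^Tw$, reduced modulo $2\pi$, converges in distribution to $\vartheta$. The integrands in \eqref{eq:smallball}, indexed by $v$, form a bounded equicontinuous family on the torus, so their integrals converge uniformly in $v$. This proves \eqref{eq:smallball} with $\lambda=\lambda_*$ for small $c_0$ and large $\omega$.

Let $\varphi(W)$ be the initial density of $W$. Up to time $\tau$, each $w_j$ moves by at most $\delta=\sqrt nY/\lambda_*$. Therefore
\[
\log\frac{\varphi(W(0))}{\varphi(W(t))}\le\sum_j\frac{2\delta\|w_j(0)\|_2+\delta^2}{2\omega^2}\qquad(t\le\tau).
\]
For large $\omega$, the right side is at most $\log2$ with probability at least $1-e^{-m}$. Apply Lemma~\ref{lem:liouville} at each checkpoint with $f=2e^m\varphi$. By Lemma~\ref{lem:volume} for $\nu$, the integral of $f$ over $S$ is at most $2e^{-2m}$. Hence $\Pr\{\tau<\infty\}\le e^{-m}+2Ne^{-2m}\le3e^{-m}$.
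\end{proof}

For fixed $\beta$ and bounded labels, the required width is of order $n^2\log n$. The geometry of the data enters only through the threshold on $\omega$, which we do not quantify.

\subsection{Conditioning and the ordinary flow}\label{sec:plain}

For the error function and for sinusoids, the invariant density of the ordinary flow grows very quickly, and we have no a priori bound on the weights. What we can show is that growth of the weights is the only way to lose conditioning. We place no restriction on the distance that the neurons travel.

\begin{theorem}\label{thm:plain}
Consider
\begin{itemize}
\item data $x_1,\ldots,x_n\in\bbS^{d-1}$ and any labels $y\in\R^n$;
\item a solution $\gamma$ of \eqref{eq:ode} with $b,c\ge0$ and $|\gamma|,|\gamma'|\le1$, and the number $a=1+(b+c)/2$; and
\item numbers $D\ge1$ and $0<\lambda_D\le1/2$ such that, for every unit vector $v$,
\begin{equation}\label{eq:quantile}
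\Pr_{w\sim\mathcal N(0,I)}\{g_v(w)^2<18\lambda_D\}\le q,\qquad q=\tfrac14e^{-2aD-8}.
\end{equation}
\end{itemize}
Run \eqref{eq:plain} from $W$ and $\alpha$ with independent $\mathcal N(0,1)$ entries. Let $\tau_D\in(0,\infty]$ be the first time at which $\|W\|_F^2/m$ or $\|\alpha\|_2^2/m$ exceeds its initial value by $D$. If
\[
m\ge\frac{CDn}{\lambda_D}\log\frac{DY}{\lambda_D},
\]
then, with probability at least $1-2e^{-m/2}$,
\[
\lmin(\hH(t))\ge\lambda_D\qquad\text{and}\qquad\|r(t)\|_2\le e^{-\lambda_Dt}\|r(0)\|_2\qquad\text{for all }t<\tau_D .
\]
\end{theorem}

\begin{proof}
Let $S=\{\theta:\lmin(\hH)\le2\lambda_D\}$. We first bound its probability at initialization. If $v^T\hH v<9\lambda_D$ for a fixed unit vector $v$, then more than half of the neurons satisfy $g_v(w_j)^2<18\lambda_D$. This has probability at most $2^mq^{m/2}=e^{-(aD+4)m}$. Since $\|\hH\|_2\le n$, a net of radius $(\lambda_D/n)^{1/2}$ gives
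\[
\Pr\{\theta(0)\in S\}\le(9n/\lambda_D)^{n/2}e^{-(aD+4)m}\le e^{-(aD+3)m}.
\]

With probability at least $1-e^{-m/2}$ we have $\|\alpha(0)\|_2^2\le4m$, and we work on this event. Let $\tau$ be the first time at which $\lmin(\hH)\le\lambda_D$, and suppose that $\tau<\tau_D$. On $[0,\tau]$ we have $\|r\|_2\le2Ye^{-\lambda_Dt}$ and $\|\alpha\|_2^2\le5Dm$. Using \eqref{eq:K} and $\|\dot w_j\|_2\le|\alpha_j|\sqrt n\|r\|_2$, we obtain
\[
\tr K\le6Dn,\qquad\Big\|\frac d{dt}\hH\Big\|_2\le9\sqrt D\,n^{3/2}Ye^{-\lambda_Dt}.
\]
By Lemma~\ref{lem:check} and the bound on $m$, the event \eqref{eq:badevent} occurs with $t_l\le\tau$ at one of $N\le e^m$ deterministic checkpoints.

The initial density $p$ with respect to $\pi^m$ is proportional to $\exp(-\frac{1+b}2\|W\|_F^2-\frac{1+c}2\|\alpha\|_2^2)$. Hence $p(\theta(0))\le e^{aDm}p(\theta(t))$ for $t<\tau_D$. Lemma~\ref{lem:liouville} with $f=e^{(aD+1)m}p$ bounds the probability for each checkpoint by $e^{(aD+1)m}\Pr\{\theta(0)\in S\}\le e^{-2m}$. A union bound completes the proof.
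\end{proof}

Whenever $\lmin(H)>0$, Proposition~\ref{prop:quantile} shows that for fixed $D$ and $\gamma$ one may take
\[
\frac1{\lambda_D}=\Big(\frac{16n}{\lmin(H)}\Big)^{O(\log\log(16n/\lmin(H)))}.
\]
The required width is then almost polynomial in $n/\lmin(H)$ and logarithmic in the size of the labels.

\section{Conclusions}\label{sec:conclusions}

The activation function affects the conditioning of the features at initialization, and it also determines whether training can destroy that conditioning. For incompressible activation functions, a volume count gives global convergence at polynomial width. The count never compares two trajectories, which is why it avoids the exponential cost of Gr\"onwall's inequality. Two questions remain open. The first is whether the norm condition in Theorem~\ref{thm:plain} can be removed. The second is whether polynomial width still suffices in Theorem~\ref{thm:main} at much larger hidden layer rates, where the negative moment in Lemma~\ref{lem:negative} can be infinite.

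\appendix
\section{Supplementary Material}

\subsection{Gradient descent with a finite step size}

Conic gradient descent with step size $\eta$ is the iteration
\begin{equation}\label{eq:gd}
\alpha_j\leftarrow\alpha_je^{-\eta\sigma_jg_r(w_j)},\qquad
w_j\leftarrow\frac{w_j-\eta\beta\sigma_j\nabla g_r(w_j)}{\|w_j-\eta\beta\sigma_j\nabla g_r(w_j)\|_2}.
\end{equation}
Comparing it with the flow by Gr\"onwall's inequality would call for an exponentially small step, so we repeat the volume argument instead.

\begin{theorem}\label{thm:discrete}
Assume the hypotheses of Theorem~\ref{thm:main} with a sufficiently large absolute constant $C$, and let $0<\eta\le(\lambda_*/Y)^C$. With probability at least $1-e^{-m}$, the iterates of \eqref{eq:gd} satisfy
\[
\|r^{(l)}\|_2\le(1-\eta\lambda_*/2)^l\,\|r^{(0)}\|_2\qquad\text{for all }l\ge0 .
\]
\end{theorem}

\begin{proof}
We have $n\le Y^2$, $k\le1/\lambda_*$, and $d\le N_k\le1/\lmin(H)\le1/\lambda_*$. Each smallness condition on $\eta$ below is therefore implied by the hypothesis. Let $\Mb=4Y^2/\lambda_*$. The set $S$ of Lemma~\ref{lem:volume} again has $\pi^m(S)\le e^{-3m}$.

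\emph{The volume lost in one step.} The signs do not change, so we fix them and use the coordinates $(\ell_j,w_j)\in\R\times\bbS^{d-1}\subset\R^{d+1}$, where $\ell_j=\log|\alpha_j|$. We measure vectors by the maximum over $j$ of the Euclidean norm of the $j$th block. Let $V$ be the vector field of the conic flow and let $\Omega=\{M\le\Mb\}$, which is convex in $\ell$. On $\Omega$ we have $\|r\|_1\le2n\Mb$, and each $r_i$ has Lipschitz constant at most $Ck\Mb$. By the derivative bounds of Section~\ref{sec:ultra}, both $V$ and its Lipschitz constant on $\Omega$ are at most $\Lambda=Ck^2n\Mb$.

One step has the form $T(\theta)=\theta+\eta V(\theta)+E(\theta)$. The term $E$ comes from the normalization. Its $\ell_j$-component is zero and its $w_j$-component is
\[
(w_j+\eta V_{w_j})\big((1+\eta^2\|V_{w_j}\|_2^2)^{-1/2}-1\big).
\]
So $E$ has Lipschitz constant at most $C\eta^2\Lambda^2$. In particular, $T$ minus the identity has Lipschitz constant less than $1$, and $T$ is injective on $\Omega$.

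Let $\Pi$ be the orthogonal projection onto the tangent space at $\theta$, which has dimension $md$. Projection does not increase volume, so the Jacobian of $T$ is at least $|\det(I+\eta\Pi V'+\Pi E')|$, where primes denote derivatives. The eigenvalues of $\eta\Pi V'+\Pi E'$ have modulus at most $C\eta\Lambda$, those of $\Pi E'$ have modulus at most $C\eta^2\Lambda^2$, and $\tr(\Pi V')=\dv V$. The Jacobian is thus at least $\exp(\eta\dv V-Cmd\eta^2\Lambda^2)$. In these coordinates $\pi^m$ has density proportional to $\exp(s\sum_j\ell_j)$, and the proof of Lemma~\ref{lem:liouville} shows that $\dv V+s\sum_jV_{\ell_j}=-\tr K$. On $\Omega$, the Jacobian with respect to $\pi^m$ is therefore at least
\begin{equation}\label{eq:stepjac}
\exp\big(-2\eta n\Mb-Cmd\eta^2\Lambda^2\big).
\end{equation}

\emph{Deterministic bounds.} Suppose that the current iterate has $M\le\Mb$, $\|r\|_2\le Y$, and $\lmin(\hH_\alpha)>\lambda_*$. Each block of $V$ has norm at most $2\sqrt n\|r\|_2$. Marking the next iterate with $+$, Taylor's theorem gives
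\[
\|r^+-(I-\eta K)r\|_2\le C\eta^2\Lambda^2\|r\|_2,\qquad
\|\hH_\alpha^+-\hH_\alpha\|_2\le C\eta\Lambda\sqrt n\,\|r\|_2,
\]
and
\[
M^+\le M-\eta r^T(r+y)+\eta^2nM\|r\|_2^2\le M+\tfrac32\eta Y\|r\|_2 .
\]
Since $\eta\|K\|_2\le1$, the first bound yields $\|r^+\|_2\le(1-\eta\lambda_*/2)\|r\|_2$. Let $\tau$ be the first step at which $\lmin(\hH_\alpha)\le\lambda_*$. By induction, the claimed decay and the bound $M\le1+3Y^2/\lambda_*\le\Mb$ hold for all steps $l\le\tau$. Moreover, step $l<\tau$ changes $\hH_\alpha$ by at most $B\eta e^{-\eta\lambda_*l/2}$, where $B=C\Lambda^2$.

\emph{Checkpoints.} Let $N=\lceil4B/\lambda_*^2\rceil$. For $0\le i<N$, define $t_i$ by $e^{-\lambda_*t_i}=1-i/N$ and set $l_i=\lceil2t_i/\eta\rceil$. Put $t_N=l_N=\infty$. If $l_i\le\tau<l_{i+1}$, then between steps $l_i$ and $\tau$ the matrix $\hH_\alpha$ changes by at most
\[
2B\int_{2t_i}^{2t_{i+1}}e^{-\lambda_*u/2}\,du=\frac{4B}{\lambda_*N}\le\lambda_* .
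\]
So the iterate $l_i$ lies in $S$, and all earlier iterates lie in $\Omega$. On the set of initial points with this property, $T^{l_i}$ is injective. Since $\eta l_i\le3\lambda_*^{-1}\log N$, the bounds \eqref{eq:stepjac} and \eqref{eq:width} show that its Jacobian with respect to $\pi^m$ is at least $e^{-m}$. The initial density is at most $1$, so this set has probability at most $e^m\pi^m(S)\le e^{-2m}$. Summing over the $N\le e^m$ checkpoints gives $\Pr\{\tau<\infty\}\le e^{-m}$.
\end{proof}

\subsection{A small-ball bound for Gaussian weights}

Here we estimate $\lambda_D$ in Theorem~\ref{thm:plain}, following the method of Nazarov, Sodin, and Volberg~\cite{NSV}. We use two published results.
\begin{itemize}
\item \emph{Cartan's estimate}~\cite[Lecture~11]{Levin}. Suppose that $h$ is analytic on $|\zeta|\le2e$, with $h(0)=1$ and $|h|\le A$. For small $\delta>0$, we have $|h|\ge A^{-\log(15e^3/\delta)}$ on $|\zeta|\le1$, outside of disks whose radii sum to at most $\delta$.
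\item \emph{The geometric Kannan--Lov\'asz--Simonovits lemma}~\cite{NSV}. Let $\nu$ be a probability measure with a log-concave density on a convex body $\mathcal K$. Let $\mathcal E\subset\mathcal K$ be closed and let $0<u<1$. Let $\mathcal E'$ be the set of points of $\mathcal E$ such that every segment in $\mathcal K$ through the point has at least a fraction $1-u$ of its length in $\mathcal E$. Then $\nu(\mathcal E')\le\nu(\mathcal E)^{1/u}$.
\end{itemize}

\begin{proposition}\label{prop:quantile}
In the setting of Theorem~\ref{thm:plain}, suppose that $\lambda=\lmin(H)>0$, and let $L=\log(16n/\lambda)$. Then \eqref{eq:quantile} holds for some $\lambda_D$ with
\[
\log(1/\lambda_D)\le C_\gamma(L+D)(\log L+D),
\]
where $C_\gamma$ depends only on $\gamma$.
\end{proposition}

\begin{proof}
Fix a unit vector $v$ and let $\mathcal A=\{w:|g_v(w)|\ge\sqrt\lambda/2\}$. Since $\bbE g_v^2\ge\lambda$ and $g_v^2\le n$, we have $\Pr(\mathcal A)\ge3\lambda/(4n)$. Let $R^2=2\log(16n^2/(\lambda q))$. Let $\mathcal K$ be the intersection of $\{w:\|X^Tw\|_\infty\le R\}$ with a ball so large that $\Pr(\mathcal K^c)\le\lambda q/(4n)$. If $\nu$ is the Gaussian measure conditioned on $\mathcal K$, then $\nu(\mathcal A)\ge\lambda/(2n)$.

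Gr\"onwall's inequality, applied to \eqref{eq:ode} along rays, shows that $|\gamma(\zeta)|\le C_\gamma e^{C_\gamma|\zeta|^2}$ on $\mathbb C$. Take $w\in\mathcal A\cap\mathcal K$ and a segment in $\mathcal K$ through $w$, and let $u$ be the difference of its endpoints. Then $\|X^T(w+\zeta u)\|_\infty\le12R$ for $|\zeta|\le2e$. On this disk, $h(\zeta)=g_v(w+\zeta u)/g_v(w)$ is therefore bounded by a fixed number $A\ge3$ with $\log A\le C_\gamma(L+D)$. Put
\[
\delta=\frac q{4L},\qquad\varepsilon=\tfrac12\sqrt\lambda\,A^{-\log(15e^3/\delta)} .
\]
The segment corresponds to an interval of length $1$ in $[-1,1]$. By Cartan's estimate, $|g_v|\ge\varepsilon$ on at least a fraction $1-2\delta$ of it.

Now apply the geometric lemma to $\mathcal E=\{w\in\mathcal K:|g_v(w)|\ge\varepsilon\}$, with fraction $1-2\delta$. We have shown that $\mathcal A\cap\mathcal K\subset\mathcal E'$, so $\lambda/(2n)\le\nu(\mathcal E)^{1/(2\delta)}$. It follows that $1-\nu(\mathcal E)\le2\delta L=q/2$, and hence $\Pr\{|g_v|<\varepsilon\}\le q$. The choice $\lambda_D=\varepsilon^2/18$ satisfies \eqref{eq:quantile} and the stated bound.
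\end{proof}

\end{document}
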